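# Linearity tests in additive binary response models with many components: probit versus other links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many components the binary response model $P(Y=1|T)=G\{\alpha+m_1(T_1)+\ldots+m_d(T_d)\}$ may have if one wants to test that $m_1$ is linear. The link $G$ is known, smooth and increasing, the covariates are independent and uniform, and the squared $C^s$ norms of the components have a bounded sum. Sparsity is not assumed. The minimax $L_2$ separation rate is determined up to constants, for all $d$. For the probit link it is $\min\{1,\,n^{-2s/(4s+1)}+(n^{-1}\log d)^{1/2}\}$. For the logit link, and whenever $G''/G'$ is not affine on the parameter range, it is $\min\{1,\,[(n+d)/n^2]^{2s/(4s+1)}\}$. Thus linearity can be tested consistently if and only if $\log d=o(n)$ in the probit model, and if and only if $d=o(n^2)$ in the logit model. The probit upper bound extends to independent nuisance covariates with unknown distributions. It fails if independence is weakened to zero correlation.

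## 1 Introduction

In applied work with binary data one often has to decide whether a covariate enters the index of a logit or probit model linearly. A natural framework is the additive model

$$P(Y=1|T)=G\{\alpha+m_1(T_1)+\ldots+m_d(T_d)\},\tag{1.1}$$

with known link $G$ and unknown functions $m_1,\ldots,m_d$. Härdle, Huet, Mammen and Sperlich (1998) constructed a bootstrap test for linearity of $m_1$. They stressed that the bias of their estimate of $m_1$ depends on all the other components, and they removed this bias by resampling under the hypothesis. Their theory treats all smooth links alike, and with second order kernels it covers $d\le3$. We ask how many other components any test of linearity can tolerate, and whether the answer depends on the link.

For fixed $d$ the components can be estimated at the one-dimensional rate, see Stone (1986), Horowitz and Mammen (2004) and Yu, Park and Mammen (2008). For growing $d$, inference on one component has been developed for the identity link under sparsity, see Gregory, Mammen and Wahl (2021) and Guo, Yuan and Zhang (2026). These papers allow dependent covariates. The results without sparsity that we know concern linear indices. Bradic, Fan and Zhu (2022) studied tests for one coefficient of a linear model. Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) found that of the order of $\sqrt d$ observations are needed to assess the strength of a dense signal. Closest to our approach is Chen, Liu and Mukherjee (2024). They recover coefficients of generalized linear models from marginal moments and their sum of squares. There $d$ is proportional to $n$, and either the design is Gaussian or the coefficients are spread out.

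We allow any mixture of large and small nonparametric components, with independent uniform covariates. For twice differentiable components our results read as follows.

| | probit | logit |
|---|---|---|
| the one-dimensional testing rate $n^{-4/9}$ is attained if and only if | $\log d=O(n^{1/9})$ | $d=O(n)$ |
| consistent testing is possible if and only if | $\log d=o(n)$ | $d=o(n^2)$ |

The difference has a simple source. Components that are too small to be detected act as noise in the index. If this noise has variance $v$ and third cumulant $\kappa_3$, then formally an index $z$ appears as

$$z+\frac v2\,\frac{G''(z)}{G'(z)}+\frac{\kappa_3}6\,\frac{G'''(z)}{G'(z)}+\ldots$$

For the logit link the second term bends a straight line, so $v$ has to be estimated. For the probit link it only changes the slope. That an omitted normal variable merely rescales a probit index is classical, see Yatchew and Griliches (1985), and Cramer (2005) for a comparison with the logit model. But our components are not normal and need not be small, and the vector of all components cannot be estimated consistently. Our main tool is a stability theorem that overcomes this with constants free of $d$. The third term of the expansion gives the exact limit of the probit advantage.

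Section 2 introduces an estimate of the link that remains after $T_2,\ldots,T_d$ are integrated out. Its accuracy is stated in Section 3. Section 4 contains the test and the minimax rates. Other covariate distributions are discussed in Section 5. The appendix collects the assumptions and gives all proofs.

## 2 Estimation of the marginal link

We observe $n$ independent copies $(Y_i,T_i)$ of a pair $(Y,T)$ that follows (1.1), with $T$ uniform on $[0,1]^d$. The components are centered, $\int m_j=0$. Write $\theta=(\alpha,m_1,\ldots,m_d)$ and $\eta_\theta=\alpha+\sum_jm_j(T_j)$. Let $\|\cdot\|$ be the $L_2$ norm, $\mathrm{TV}$ the total variation, and $\|f\|_{C^s}=\max_{0\le i\le s}\|f^{(i)}\|_\infty$. For an integer $s\ge1$ put

$$\mathcal M(L)=\Big\{\theta:\alpha^2+\sum_j\|m_j\|_{C^s}^2\le L^2\Big\},\qquad \mathcal V(L)=\Big\{\theta:\alpha^2+\sum_j\mathrm{TV}(m_j)^2\le L^2\Big\}.$$

The parameter set is $\mathcal M(L)$, which is contained in $\mathcal V(L)$. It keeps the variance of the index bounded, and it allows, for instance, $d$ components of order $d^{-1/2}$.

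Define the marginal links

$$H_{\theta,j}(z)=E\,G\Big\{\alpha+z+\sum_{l\ne j}m_l(T_l)\Big\},\qquad H_\theta=H_{\theta,1}.$$

With $\mu_\theta=EY$, the centered marginal regressions $g_{\theta,j}$ are given by

$$E(Y|T_j=t)=H_{\theta,j}\{m_j(t)\}=\mu_\theta+g_{\theta,j}(t).\tag{2.1}$$

If $H_\theta$ were known, testing linearity of $m_1$ would be a one-dimensional problem. We estimate $H_\theta$ from the quantities

$$S_{\theta,j}(t)=E[Y\,1(T_j\le t)]=\mu_\theta t+\int_0^tg_{\theta,j},\qquad Q(\theta)=\sum_j\|g_{\theta,j}\|^2.$$

Let $\nu=\lfloor n/2\rfloor$, and let $\varphi_0=1,\varphi_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. With $k=\lceil(n^2/d)^{1/(4s+1)}\rceil$ put

$$\hat S_j(t)=\frac1\nu\sum_{i\le\nu}Y_i\,1(T_{i,j}\le t),\qquad \hat Q=\frac1{\nu(\nu-1)}\sum_{i\ne i'\le\nu}Y_iY_{i'}\sum_{j=1}^d\sum_{l=1}^k\varphi_l(T_{i,j})\varphi_l(T_{i',j}).$$

We call $G$ a *Gaussian link* if $G(z)=p_0+p_1\Phi\{(z-z_0)/\sigma_0\}$ with $p_1,\sigma_0>0$, where $\Phi$ is the standard normal distribution function. Consider the criterion

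$$\max_j\|\hat S_j-S_{\theta,j}\|_\infty+\begin{cases}0&\text{for a Gaussian link,}\\ |\hat Q-Q(\theta)|&\text{otherwise.}\end{cases}\tag{2.2}$$

Let $\hat\theta$ minimize (2.2) over $\mathcal V(L)$ up to an error $1/n$. [For a measurable choice, take the first such point of a fixed $L_2$-dense sequence.] Our estimate is $\hat H=H_{\hat\theta}$. The uniform fit of marginal moments is reminiscent of the Dantzig selector of Candès and Tao (2007). Here, however, $\hat\theta$ is only an auxiliary quantity and may be far from $\theta$.

## 3 Accuracy of the estimated link

The first result is deterministic. Put $D(\theta,\tilde\theta)=\max_j\|S_{\theta,j}-S_{\tilde\theta,j}\|_\infty$. The assumptions are listed in Appendix A1. No constant in this paper depends on $n$ or $d$.

**Theorem 3.1**
*Suppose that (A1) and (A2) hold. There are constants $C$ and $\Lambda\ge1$ such that the following is true for all $\theta,\tilde\theta\in\mathcal V(L)$.*

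*(i) For every link,*
$$\|H_\theta-H_{\tilde\theta}\|_\infty\le C\{D(\theta,\tilde\theta)+|Q(\theta)-Q(\tilde\theta)|\}.$$

*(ii) For a Gaussian link there is a $\lambda\in[\Lambda^{-1},\Lambda]$ with*
$$\sup_z|H_\theta(\lambda z)-H_{\tilde\theta}(z)|\le C\,D(\theta,\tilde\theta).$$

The errors in the $d$ marginal regressions therefore accumulate only through the single number $Q$. For a Gaussian link this number affects only the scale.

We will use the three rates

$$r_0=n^{-2s/(4s+1)},\qquad r_1=(n^{-1}\log d)^{1/2},\qquad r_2=(d/n^2)^{2s/(4s+1)}.$$

**Theorem 3.2**
*Suppose that (A1)–(A3) hold and let $0<\varepsilon<1$. There is a constant $C$ such that the following holds with probability at least $1-\varepsilon$. For a Gaussian link,*
$$\sup_z|\hat H(z)-H_\theta(\lambda z)|\le Cr_1\quad\text{for some }\lambda\in[\Lambda^{-1},\Lambda].$$
*For any other link, $\|\hat H-H_\theta\|_\infty\le C(r_1+r_2)$.*

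## 4 Tests for linearity of an additive component

The hypothesis is

$$m_1(t)=\gamma\,(t-\tfrac12)\quad\text{for some }\gamma.\tag{4.1}$$

Deviations are measured by $\Delta(m_1)$, the $L_2$ distance from $m_1$ to the affine functions.

Following Härdle and Mammen (1993) and Härdle et al. (1998), we compare a nonparametric fit with what should be expected of it under the fitted hypothesis. Put $\hat q_\gamma(t)=\hat H\{\gamma(t-\frac12)\}$. Let $\hat\gamma$ minimize

$$\Big|\hat S_1(1)-\hat S_1(\tfrac12)-\int_{1/2}^1\hat q_\gamma\Big|$$

over $|\gamma|\le\Lambda L$. On the second half of the sample form the residuals $Z_i=Y_i-\hat q_{\hat\gamma}(T_{i,1})$. With $k_0=\lceil n^{2/(4s+1)}\rceil$ the test statistic is

$$R=\frac1{\nu(\nu-1)}\sum_{\nu<i\ne i'\le2\nu}Z_iZ_{i'}\sum_{l=0}^{k_0}\varphi_l(T_{i,1})\varphi_l(T_{i',1}).$$

**Theorem 4.1**
*Suppose that (A1)–(A3) hold and let $0<\varepsilon<1$. Put $r=r_0+r_1$ for a Gaussian link and $r=r_0+r_2$ otherwise. There are constants $C_1,C_2$ such that the test that rejects for $R>C_1r^2$ has level $\varepsilon/2$ on (4.1), and has power at least $1-\varepsilon/2$ whenever $\Delta(m_1)\ge C_2r$.*

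These rates cannot be improved. Let $\rho^*(n,d)$ be the infimum of all $\rho>0$ for which some test satisfies

$$\sup_{\theta\in\mathcal M(L):\,\Delta(m_1)=0}P_\theta(\text{reject})+\sup_{\theta\in\mathcal M(L):\,\Delta(m_1)\ge\rho}P_\theta(\text{accept})\le\varepsilon.$$

An empty supremum is zero, so that $\rho^*\le L$.

**Theorem 4.2**
*Suppose that (A1)–(A3) hold and let $0<\varepsilon<1$. For $n$ large enough, uniformly in $d\ge2$,*

$$\rho^*(n,d)\asymp\begin{cases}\min\{1,\ n^{-2s/(4s+1)}+(n^{-1}\log d)^{1/2}\}&\text{for a Gaussian link,}\\ \min\{1,\ [(n+d)/n^2]^{2s/(4s+1)}\}&\text{if }G''/G'\text{ is not affine on }(-L,L).\end{cases}$$

The second case includes the logit, complementary log-log and Cauchy links for every $L$. For these, $G''/G'$ equals $-\tanh(z/2)$, $1-e^z$ and $-2z/(1+z^2)$. It includes every non-Gaussian link once $L$ is large enough. Indeed, if $G''/G'$ is affine on the whole line, then $G'$ is the exponential of a quadratic, and integrability of $G'$ makes $G$ Gaussian.

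So $\rho^*\to0$ if and only if $\log d=o(n)$ in the first case, and if and only if $d=o(n^2)$ in the second. The one-dimensional rate $r_0$ of Ingster (1993) is attained if and only if $\log d=O(n^{1/(4s+1)})$ or $d=O(n)$, respectively.

## 5 Other covariate distributions

For Gaussian links the test needs neither smoothness of the nuisance components nor knowledge of their covariate distributions. For $j\ge2$, replace $T_{i,j}$ in $\hat S_j$ by its rank among $T_{1,j},\ldots,T_{\nu,j}$, divided by $\nu$. Ties are broken at random.

**Theorem 5.1**
*Let $G$ be a Gaussian link. Suppose that $T_1,\ldots,T_d$ are independent, that $T_1$ is uniform on $[0,1]$, and that $T_2,\ldots,T_d$ have arbitrary unknown distributions on the real line. Suppose that $Em_j(T_j)=0$ for all $j$ and*
$$\alpha^2+\|m_1\|_{C^s}^2+\sum_{j\ge2}\mathrm{TV}(m_j)^2\le L^2,$$
*where the variation is taken over the support of $T_j$. Then the conclusion of Theorem 4.1 holds for the rank version of the test.*

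This covers a linear part $X^T\beta$ with bounded $\sum_l\beta_l^2$, provided the $X_l$ are uniformly bounded and all covariates are independent. Dummy variables are allowed.

Independence cannot be weakened to zero correlation.

**Theorem 5.2**
*Let $G=\Phi$ and let $T_1$ be uniform on $[0,1]$. Given $T_1=t$, let $T_2,\ldots,T_d$ be independent with density $1+(t-\frac12)\cos(2\pi u)$, $0\le u\le1$. The covariates are then uniform and uncorrelated. For this known design and the class $\mathcal M(L)$ there is a $c>0$ with $\rho^*(n,d)\ge c$ whenever $d>n^2$.*

Our results concern attainable rates. We have not studied the numerical minimization of (2.2) or a data-driven critical value. Also, the logit barrier is a worst case, produced by models in which $m_1$ is the only sizeable component. A second large component carries information on the link, compare Horowitz (2001).

## A1 Assumptions

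(A1) The data are i.i.d. from (1.1), $T$ is uniform on $[0,1]^d$, $n\ge4$ and $d\ge2$.

(A2) The link $G:\mathbb R\to(0,1)$ is infinitely differentiable, $G'>0$, and each derivative is bounded.

(A3) The true parameter lies in $\mathcal M(L)$, for known $L>0$ and a known integer $s\ge1$.

The letters $c,C$ denote positive constants that depend at most on $G,s,L,\varepsilon$. By $Z$ we denote a standard normal variable independent of everything else. Put $\|f\|_*=\sup_t|\int_0^tf|$. Centering a function at most doubles this norm. For centered $f$ and any $h$ of bounded variation,

$$\|f\|_*\le\|f\|_\infty\le\mathrm{TV}(f),\quad|\langle f,h\rangle|\le\|f\|_*\mathrm{TV}(h),\quad\|fh\|_*\le\|f\|_*\{\|h\|_\infty+\mathrm{TV}(h)\}.\tag{A1.1}$$

The middle bound is integration by parts, and the last one is the middle one applied to $h1_{[0,t]}$.

The derivatives of $H_{\theta,j}$ are bounded by those of $G$. By Chebyshev's inequality, for every fixed $B$,

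$$H_{\theta,j}'(z)\ge c_B>0\quad\text{for }|z|\le B,\ \theta\in\mathcal V(L).\tag{A1.2}$$

We use three standard facts.

(F1) *Jackson's theorem.* The $L_2$ projection $\Pi_k$ on polynomials of degree at most $k$, $k\ge1$, satisfies $\|f-\Pi_kf\|\le Ck^{-s}\|f\|_{C^s}$.

(F2) *Variance of a U-statistic.* Let $f_1,\ldots,f_M$ be orthonormal functions of $T$, and let $Z_i=z(Y_i,T_i)$ with $|z|\le1$. The average of $Z_iZ_{i'}\sum_lf_l(T_i)f_l(T_{i'})$ over distinct pairs from $\nu$ observations has mean $x^2=\sum_l\{EZ_1f_l(T_1)\}^2$. Its variance is at most $4x^2/\nu+2M/\{\nu(\nu-1)\}$.

(F3) *Bounded differences* (McDiarmid, 1989). Suppose a function $A$ of independent variables changes by at most $c_i$ when the $i$-th variable is changed. Then $Ee^{t(A-EA)}\le\exp(t^2\sum c_i^2/8)$, and hence $\mathrm{Var}\,A\le\sum c_i^2/4$.

## A2 Proof of Theorem 3.1

We begin with two lemmas. The first is a version of Lindeberg's replacement argument.

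**Lemma A2.1** *Let $u_j,\tilde u_j$ be finitely many centered functions with variation at most $a_j$ and $\|u_j-\tilde u_j\|_*\le\rho$. For $\sigma,\tilde\sigma\ge0$ put $\omega=\sigma^2-\tilde\sigma^2+\sum(\|u_j\|^2-\|\tilde u_j\|^2)$. Then, for bounded $f$ with three bounded derivatives,*

$$\Big|Ef\Big(\sigma Z+\sum u_j(T_j)\Big)-Ef\Big(\tilde\sigma Z+\sum\tilde u_j(T_j)\Big)\Big|\le\tfrac12\|f''\|_\infty|\omega|+C\|f'''\|_\infty\,\rho\sum a_j^2.$$

*Proof.* Adding an independent $N(0,|\omega|)$ variable to one side costs at most $\frac12\|f''\|_\infty|\omega|$. So assume $\omega=0$. Put $w_j=\|u_j\|^2-\|\tilde u_j\|^2$. By (A1.1), $|w_j|\le\min(2\rho a_j,a_j^2)$. We claim that for $w_j\ge0$ and $\|F'''\|_\infty\le M$,

$$|EF(u_j(T_j))-EF(\tilde u_j(T_j)+w_j^{1/2}Z)|\le CM\rho a_j^2.\tag{A2.1}$$

The two arguments have the same first two moments. We may therefore subtract from $F$ its quadratic Taylor polynomial at zero, so that $|F''(x)|\le M|x|$. Now

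$$EF(u_j(T_j))-EF(\tilde u_j(T_j))=\langle u_j-\tilde u_j,h\rangle,\qquad h=\int_0^1F'\{\tilde u_j+x(u_j-\tilde u_j)\}\,dx.$$

Since $\mathrm{TV}(h)\le Ma_j^2$, this is at most $M\rho a_j^2$ in absolute value. By Taylor's formula, adding $w_j^{1/2}Z$ changes the expectation by at most $CMw_j(a_j+w_j^{1/2})\le CM\rho a_j^2$. This proves (A2.1).

First replace, one at a time, each $u_j(T_j)$ with $w_j\ge0$ by $\tilde u_j(T_j)$, and add $w_j$ to the variance of the normal summand. Then treat the indices with $w_j<0$, using (A2.1) with the roles exchanged and taking $|w_j|$ from that variance. The variance first increases and then decreases to $\sigma^2+\sum w_j=\tilde\sigma^2$, so it never becomes negative. Summation of (A2.1) gives the lemma. ∎

The second lemma is a duality argument of Aubin–Nitsche type.

**Lemma A2.2** *For $\theta,\theta^\circ\in\mathcal V(L')$, with a constant that also depends on $L'$,*

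$$\|H_\theta-H_{\theta^\circ}\|_\infty^2\le C\Big\{(\mu_\theta-\mu_{\theta^\circ})^2+\sum_j\|g_{\theta,j}-g_{\theta^\circ,j}\|_*^2\Big\}.$$

*Proof.* Put $\delta=\theta-\theta^\circ$, $a_j=\mathrm{TV}(m_j)+\mathrm{TV}(m_j^\circ)$ and $W=\int_0^1G'(\eta_{\theta^\circ}+x\eta_\delta)\,dx$. Define $W_z$ in the same way, with $m_1(T_1)$ and $m_1^\circ(T_1)$ both replaced by $z$. Because $W_z$ does not depend on $T_1$ and $m_1-m_1^\circ$ is centered,

$$G(\eta_\theta)-G(\eta_{\theta^\circ})=W\eta_\delta,\qquad H_\theta(z)-H_{\theta^\circ}(z)=E[W_z\eta_\delta].$$

Both $W$ and $W_z$ are bounded. As functions of $T_j$, with the other coordinates fixed, they have variation at most $Ca_j$.

Consider the Hilbert space of all $\vartheta=(\vartheta_0,\ldots,\vartheta_d)$ with real $\vartheta_0$ and centered $\vartheta_j\in L_2$, with squared norm $E\eta_\vartheta^2$. We show that

$$E[W\eta_\vartheta^2]\ge c\,E\eta_\vartheta^2.\tag{A2.2}$$

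By independence, with all sums over indices $j,l\ge1$,

$$E\Big[\Big(\sum\vartheta_j(T_j)\Big)^2\Big(\sum m_l(T_l)\Big)^2\Big]=\sum_j\|\vartheta_jm_j\|^2+\sum_{j\ne l}\big\{\|\vartheta_j\|^2\|m_l\|^2+2\langle\vartheta_j,m_j\rangle\langle\vartheta_l,m_l\rangle\big\}.$$

This is at most $3\sum\|\vartheta_j\|^2\sum\|m_l\|_\infty^2$. Hence $E[\eta_\vartheta^2\eta_\theta^2]\le CE\eta_\vartheta^2$, and likewise for $\theta^\circ$. For a large constant $B$, the event $\{|\eta_\theta|\le B,|\eta_{\theta^\circ}|\le B\}$ therefore carries at least half of $E\eta_\vartheta^2$. On this event $W\ge\min_{|x|\le B}G'(x)$. This gives (A2.2).

By (A2.2) and the Riesz theorem there is a $\zeta$ with $E\eta_\zeta^2\le C$ and

$$E[W\eta_\zeta\eta_\vartheta]=E[W_z\eta_\vartheta]\quad\text{for all }\vartheta.$$

Letting $\eta_\vartheta$ run through the functions of $T_j$, we get for almost all $t$

$$\zeta_j(t)=\frac{E[W_z|T_j=t]-E[W\{\eta_\zeta-\zeta_j(T_j)\}|T_j=t]}{E[W|T_j=t]}.$$

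The variable $\eta_\zeta-\zeta_j(T_j)$ does not depend on $T_j$ and has bounded second moment. So numerator and denominator are bounded and have variation at most $Ca_j$. The denominator is at least $c$, by Chebyshev's inequality. Thus this version of $\zeta_j$ has $\mathrm{TV}(\zeta_j)\le Ca_j$. The choice $\vartheta=\delta$ yields

$$H_\theta(z)-H_{\theta^\circ}(z)=E[W\eta_\delta\eta_\zeta]=\zeta_0(\mu_\theta-\mu_{\theta^\circ})+\sum_j\langle g_{\theta,j}-g_{\theta^\circ,j},\zeta_j\rangle.$$

The lemma follows from (A1.1), the Cauchy–Schwarz inequality and $\sum a_j^2\le C$. ∎

We turn to the theorem. Lemma A2.2 involves a sum over $j$, whereas $D=D(\theta,\tilde\theta)$ is only a maximum. We bridge this gap with an intermediate parameter.

Drop the subscript $\theta$, and mark quantities belonging to $\tilde\theta$ by a tilde. Put $a_j=\mathrm{TV}(m_j)+\mathrm{TV}(\tilde m_j)$ and $e_j=g_j-\tilde g_j$. Then $\sum a_j^2\le4L^2$ and

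$$|\mu-\tilde\mu|\le D,\qquad\|e_j\|_*\le2D,\qquad\mathrm{TV}(e_j)\le Ca_j.$$

Let $\kappa=EG'(\eta_{\tilde\theta})$, so that $c\le\kappa\le C$. For each $j$ we have $\kappa=\int\tilde H_j'(\tilde m_j(t))\,dt$, and therefore

$$|\tilde H_j'(z)-\kappa|\le C(|z|+a_j).\tag{A2.3}$$

Define

$$\bar m_j=\tilde m_j+e_j/\kappa,\qquad w_j=\|\bar m_j\|^2-\|\tilde m_j\|^2,\qquad w=\sum_jw_j.$$

Then $\mathrm{TV}(\bar m_j)\le Ca_j$ and $|w_j|\le CD$. Expanding the squares gives

$$\kappa^2w=Q-\tilde Q+2\sum_j\langle e_j,\kappa\tilde m_j-\tilde g_j\rangle.$$

By (2.1) and (A2.3), $\mathrm{TV}(\kappa\tilde m_j-\tilde g_j)\le Ca_j^2$. Hence

$$|\kappa^2w-(Q-\tilde Q)|\le CD.\tag{A2.4}$$

In case (i) put $\rho=D+|Q-\tilde Q|$ and $\lambda=1$. Then $|w|\le C\rho$.

In case (ii) put $\rho=D$. An affine change of the parameter and of the success probability reduces the claim to $G=\Phi$, with another $L$. The claim is symmetric in $\theta$ and $\tilde\theta$, so we may assume $Q\le\tilde Q$. It is trivial unless $D$ is below a small constant. By (A2.4) we may then assume $-L^2\le w\le\frac12$. Put $\lambda=(1-w)^{-1/2}$, which lies in $[(1+L^2)^{-1/2},\sqrt2]$.

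In both cases let $\theta^\circ=\lambda(\tilde\alpha,\bar m_1,\ldots,\bar m_d)\in\mathcal V(C)$ and $\bar H_j(z)=H_{\theta^\circ,j}(\lambda z)$. We will show that, for all $j$,

$$\|\bar H_j-\tilde H_j\|_\infty+\|\bar H_j'-\tilde H_j'\|_\infty\le C\rho,\tag{A2.5}$$

$$|\mu_{\theta^\circ}-\mu|\le C\rho,\qquad\|g_{\theta^\circ,j}-g_j\|_*\le C\rho a_j.\tag{A2.6}$$

Lemma A2.2 and (A2.6) give $\|H_\theta-H_{\theta^\circ}\|_\infty\le C\rho$. Together with (A2.5) for $j=1$, this proves the theorem.

*Proof of (A2.5).* Apply Lemma A2.1 to $\bar m_l$ and $\tilde m_l$, $l\ne j$. In case (i) take $\sigma=\tilde\sigma=0$, and let $f$ be $G(\tilde\alpha+z+\cdot)$ or its derivative. Then $\omega=w-w_j$.

In case (ii) use the identity

$$E\Phi\{\sqrt2(x+\sigma Z)\}=\Phi\{x/(\tfrac12+\sigma^2)^{1/2}\}.$$

Its right side is $\Phi(\lambda x)$ for $\sigma^2=\frac12-w$, and $\Phi(x)$ for $\sigma^2=\frac12$. So take $\sigma^2=\frac12-w$ and $\tilde\sigma^2=\frac12$, and let $f$ be $\Phi\{\sqrt2(\tilde\alpha+z+\cdot)\}$ or its derivative. Then $\omega=-w_j$. In both cases $|\omega|\le C\rho$, and (A2.5) follows.

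*Proof of (A2.6).* From (2.1) and $g_j=\tilde g_j+\kappa(\bar m_j-\tilde m_j)$ we obtain

$$\mu_{\theta^\circ}-\tilde\mu+g_{\theta^\circ,j}-g_j=(\bar H_j-\tilde H_j)(\bar m_j)+(\bar m_j-\tilde m_j)h_j,$$

where $h_j=\int_0^1[\tilde H_j'\{\tilde m_j+x(\bar m_j-\tilde m_j)\}-\kappa]\,dx$. By (A2.5), the first term on the right is bounded by $C\rho$ and has variation at most $C\rho a_j$. By (A2.3) and boundedness of $G''$, we have $\|h_j\|_\infty+\mathrm{TV}(h_j)\le Ca_j$. So (A1.1) bounds the $\|\cdot\|_*$ norm of the second term by $C\rho a_j$. Integrating the identity gives $|\mu_{\theta^\circ}-\tilde\mu|\le C\rho$, and hence the first claim. Centering it gives the second. ∎

## A3 Proof of Theorem 3.2

On $[0,1]$, $\hat S_j$ is the empirical distribution function of the variable that equals $T_j$ if $Y=1$ and equals $2$ otherwise. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives

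$$P\Big(\max_j\|\hat S_j-S_{\theta,j}\|_\infty>x\Big)\le2d\,e^{-2\nu x^2}.\tag{A3.1}$$

This is at most $\varepsilon/2$ for $x=Cr_1$. For a Gaussian link, the definition of $\hat\theta$ then implies $D(\theta,\hat\theta)\le Cr_1$, and Theorem 3.1 (ii) applies. Note that only $\theta\in\mathcal V(L)$ was used.

For other links we may assume $d\le n^2$, since otherwise $r_2>1$. The statistic $\hat Q$ is a projection estimate of a quadratic functional, compare Bickel and Ritov (1988). By the chain rule, $\|g_{\theta,j}\|_{C^s}\le C\|m_j\|_{C^s}$. By (F1) and (F2), $\hat Q$ has bias at most $Ck^{-2s}$ and variance at most $C(n^{-1}+dk/n^2)$. Thus $|\hat Q-Q(\theta)|\le C(n^{-1/2}+r_2)$ with probability at least $1-\varepsilon/2$. On the intersection of the two events,

$$D(\theta,\hat\theta)+|Q(\theta)-Q(\hat\theta)|\le C(r_1+r_2),$$

and Theorem 3.1 (i) applies. ∎

## A4 Proof of Theorem 4.1

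Put $q=H_\theta\circ m_1$. Note that $r_1\le Cr_0$ if $d\le n^2$, and that $r_2>1$ otherwise. By Theorem 3.2 and Chebyshev's inequality, with probability at least $1-\varepsilon/4$ there is a $\lambda\in[\Lambda^{-1},\Lambda]$ with

$$\sup_z|\hat H(z)-H_\theta(\lambda z)|\le Cr,\qquad\Big|\hat S_1(1)-\hat S_1(\tfrac12)-\int_{1/2}^1q\Big|\le Cr.$$

We condition on a first half sample for which this holds.

Under (4.1) we have $|\gamma/\lambda|\le\Lambda L$ and $\|\hat q_{\gamma/\lambda}-q\|_\infty\le Cr$. By (A1.2), the map $y\mapsto\int_{1/2}^1\hat q_y$ has derivative at least $c$ on $[-\Lambda L,\Lambda L]$. Therefore $|\hat\gamma-\gamma/\lambda|\le Cr$ and $\|\hat q_{\hat\gamma}-q\|\le Cr$. For arbitrary $m_1$, (A1.2) gives

$$\|\hat q_{\hat\gamma}-q\|\ge\|H_\theta\{\lambda\hat\gamma(\cdot-\tfrac12)\}-H_\theta(m_1)\|-Cr\ge c\Delta(m_1)-Cr.$$

Put $x=\|\Pi_{k_0}(q-\hat q_{\hat\gamma})\|$. Both functions have bounded $C^s$ norm, so by (F1) the projection loses at most $Cr_0$. Thus $x\le Cr$ under (4.1), and $x\ge c\Delta(m_1)-Cr$ in general. By (F2), $R$ has conditional mean $x^2$ and conditional variance at most $C(x^2r^2+r^4)$. The theorem follows from Chebyshev's inequality, on choosing first $C_1$ and then $C_2$ large enough. ∎

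## A5 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1 and $\rho^*\le L$. Since $r_0+r_2\asymp[(n+d)/n^2]^{2s/(4s+1)}$, it remains to show

$$\rho^*\ge cr_0\quad\text{for every link,}\tag{A5.1}$$

$$\rho^*\ge c\min(1,r_2)\quad\text{if }G''/G'\text{ is not affine on }(-L,L),\tag{A5.2}$$

$$\rho^*\ge c\min(1,r_1)\quad\text{for a Gaussian link.}\tag{A5.3}$$

We use the mixture method of Ingster (1993). Compare the sample distribution for a success probability $\bar p(T)$ with the mixture over random success probabilities $p_\xi(T)$. For independent copies $\xi,\xi'$, the $\chi^2$ divergence satisfies

$$1+\chi^2=E(1+A)^n\le Ee^{nA},\qquad A(\xi,\xi')=E_T\frac{(p_\xi-\bar p)(p_{\xi'}-\bar p)}{\bar p(1-\bar p)}.$$

The two error probabilities of any test add up to at least $1-\frac12\sqrt{\chi^2}$. So it suffices to make $\chi^2$ small. In all our constructions $\bar p(1-\bar p)\ge c$, because the index has bounded second moment. Below, $c_0\in(0,1)$ is a small constant, and the constants $C$ do not depend on it.

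*A prior with random signs.* Fix a smooth $\psi$ supported in $(\frac14,\frac34)$ with $\psi(1-t)=-\psi(t)$, $\int t\psi(t)\,dt=0$ and $\|\psi\|=1$. Let $J$ be $\{1\}$ or $\{2,\ldots,d\}$, and let $N=|J|$. In this section put

$$k=\lceil(n^2/N)^{1/(4s+1)}\rceil,\qquad\tau=c_0N^{-1/2}k^{-s}.$$

With independent uniform signs $\xi_{jl}$ define

$$m_{\xi,j}(t)=\tau\sum_{l=1}^k\xi_{jl}\,\psi(kt-l+1),\qquad U_\xi=\sum_{j\in J}m_{\xi,j}(T_j).$$

Then $\sum_{j\in J}\|m_{\xi,j}\|_{C^s}^2\le Cc_0^2$. If $J=\{1\}$, let $T_0$ be constant and $b=0$. Otherwise let $T_0=T_1$, and let $b$ be a fixed affine function. Put $p_\xi=G\{b(T_0)+U_\xi\}$ and $\bar p=E[p_\xi|T_0]$. Given $T_0$, the law of $U_\xi$ is symmetric and does not depend on $\xi$. Hence $\bar p$ does not depend on $\xi$. We claim that

$$1+\chi^2\le\exp(Cc_0^4).\tag{A5.4}$$

*Proof of (A5.4).* Because the signs are symmetric, changing one $T_j$, $j\in J$, changes $E_\xi p_\xi$ by at most $C\tau^2$. Applying (F3) conditionally on $T_0$, we get

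$$EA\le CE(E_\xi p_\xi-\bar p)^2\le CN\tau^4.$$

Now let $\xi''$ arise from $\xi'$ by changing the sign $\xi'_{jl}$. The difference $p_{\xi''}-p_{\xi'}$ is bounded by $C\tau$. It vanishes unless $T_j$ lies in $((l-1)/k,l/k)$, which has probability $1/k$. Reflect $T_j$ in the midpoint of this interval. This preserves the distribution of $T$ and the value of $\bar p$. It reverses the sign of $p_{\xi''}-p_{\xi'}$, and it changes $p_\xi$ by at most $C\tau$. Averaging over the reflection shows that

$$|A(\xi,\xi'')-A(\xi,\xi')|\le C\tau^2/k.$$

The same holds for the signs in $\xi$. By (F3), applied to all $2Nk$ signs,

$$Ee^{nA}\le\exp\{CN\tau^4(n+n^2/k)\}.$$

Since $k\le n$ and $N\tau^4n^2/k\le c_0^4$, this proves (A5.4).

*Proof of (A5.1).* Take $J=\{1\}$. The constant $\bar p$ corresponds to vanishing components and $|\alpha|\le C\tau$, so it belongs to the hypothesis. Each $m_{\xi,1}$ is orthogonal to the affine functions, so $\Delta(m_{\xi,1})=\tau\ge c_02^{-s}r_0$. For small $c_0$ all these parameters lie in $\mathcal M(L)$, and (A5.4) gives the claim.

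*Proof of (A5.2).* Choose $|\alpha_0|<L$ at which the second derivative of $G''/G'$ is not zero. Choose $\gamma_0>0$ with $\alpha_0^2+\gamma_0^2<L^2$. Put $b(t)=\alpha_0+\gamma_0(t-\frac12)$ and $J=\{2,\ldots,d\}$. For small $c_0$, every $p_\xi$ comes from a parameter in $\mathcal M(L)$ that satisfies the hypothesis.

The variable $U_\xi$ is symmetric with variance $v=N\tau^2=c_0^2k^{-2s}$, and $EU_\xi^4\le Cv^2$. For $K(z)=EG(z+U_\xi)$, Taylor's formula gives $\|K-G\|_{C^s}\le Cv$ and $K=G+\frac v2G''+O(v^2)$ uniformly. Since $\bar p=K\circ b$,

$$\|G^{-1}\circ\bar p-b\|_{C^s}\le Cv,\qquad G^{-1}\circ\bar p=b+\frac v2\,\frac{G''}{G'}\circ b+O(v^2).$$

So for small $c_0$ the function $\bar p$ comes from a parameter in $\mathcal M(L)$ with $\alpha+m_1=G^{-1}\circ\bar p$ and $m_2=\ldots=m_d=0$. Because $(G''/G')\circ b$ is not affine, $\Delta(m_1)\ge cv$. Finally, $v\ge c_0^24^{-s}\min(1,r_2)$. Now (A5.4) gives the claim.

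*Proof of (A5.3).* If $d<n^4$, then $r_1\le Cr_0$ and (A5.1) applies. So let $d\ge n^4$. We write the proof for $G=\Phi$; other Gaussian links only require an affine change of scale in (A5.5).

We now use a different prior. Fix a smooth centered function $h$ with $\|h\|=1$ and $\kappa_3=\int h^3\ne0$. Put

$$\tau=c_0\min(1,r_1),\qquad N=\lfloor c_0/\tau^2\rfloor,\qquad v=N\tau^2\in[c_0/2,c_0].$$

Then $N\le n/c_0\le d-1$ for large $n$. Let $J$ be a uniformly chosen subset of $\{2,\ldots,d\}$ with $N$ elements. Define

$$U_J=\tau\sum_{j\in J}h(T_j),\qquad b(t)=\tfrac L2(t-\tfrac12),\qquad p_J=\Phi\{b(T_1)+U_J\}.$$

For small $c_0$ these parameters lie in $\mathcal M(L)$ and satisfy the hypothesis. Put $K(z)=E\Phi(z+U_J)$ and $\bar p=K\circ b$.

Given $T_1$ and the covariates with index in $J\cap J'$, the variables $p_J$ and $p_{J'}$ are independent and have the same conditional mean. By (F3), the variance of this mean given $T_1$ is at most $C\tau^2|J\cap J'|$. Hence $A(J,J')\le C\tau^2|J\cap J'|$. Exponential moments of a hypergeometric variable are bounded by those of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Therefore

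$$1+\chi^2\le\Big(1+\frac N{d-1}e^{Cn\tau^2}\Big)^N\le\exp\Big\{\frac{N^2d^{Cc_0^2}}{d-1}\Big\}.$$

Choose $c_0$ with $Cc_0^2\le\frac14$. As $N^2\le d^{1/2}/c_0^2$, it follows that $\chi^2\to0$, uniformly in $d\ge n^4$.

It remains to examine $\bar p$. Replace the summands $\tau h(T_j)$ one at a time by independent $N(0,\tau^2)$ variables. Each step contributes $\frac16\kappa_3\tau^3E\Phi'''(z+V)+O(\tau^4)$, where $V$ is the sum of the other $N-1$ terms. The same replacement argument shows

$$E\Phi'''(z+V)=E\Phi'''(z+v^{1/2}Z)+O(N\tau^3+\tau^2),$$

and this remainder is $O(\tau)$. With $x=z/(1+v)^{1/2}$ we obtain

$$K(z)=\Phi(x)+\frac{\kappa_3v\tau}{6(1+v)^{3/2}}(x^2-1)\Phi'(x)+O(v\tau^2).$$

Thus, uniformly for $|z|\le L$,

$$\Phi^{-1}\{K(z)\}=x+\frac{\kappa_3v\tau}{6(1+v)^{3/2}}(x^2-1)+O(v\tau^2).\tag{A5.5}$$

As before, $\|\Phi^{-1}\circ\bar p-b\|_{C^s}\le Cv$. So for small $c_0$ the function $\bar p$ comes from a parameter in $\mathcal M(L)$ with $m_2=\ldots=m_d=0$. By (A5.5) and $\tau\le c_0$, it has $\Delta(m_1)\ge cv\tau$. This proves (A5.3). ∎

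## A6 Proof of Theorem 5.1

For $j\ge2$ let $F_j$ be the distribution function of $T_j$. Let $W_{i,j}$ be the independent uniform variables used to break ties, and put

$$V_{i,j}=F_j(T_{i,j}-)+W_{i,j}\{F_j(T_{i,j})-F_j(T_{i,j}-)\}.$$

Then $V_{i,j}$ is uniform and $T_{i,j}=F_j^{-1}(V_{i,j})$ almost surely, see Rüschendorf (2009). With the $V_{i,j}$ as nuisance covariates, (A1) holds with components $m_j\circ F_j^{-1}$. Monotone substitution does not increase the variation, so the new parameter lies in $\mathcal V(L)$.

Almost surely the observed ranks are those of the $V_{i,j}$. The set of indices with rank at most $\nu t$ and the set with $V_{i,j}\le t$ are nested. Their sizes are $\lfloor\nu t\rfloor$ and $\nu\hat F_j(t)$, where $\hat F_j$ is the empirical distribution function of $V_{1,j},\ldots,V_{\nu,j}$. So the rank version of $\hat S_j$ differs from the version based on the $V_{i,j}$ by at most $\sup_t|\hat F_j(t)-t|+1/\nu$. As in (A3.1), this is at most $Cr_1$ for all $j$, outside an event of arbitrarily small fixed probability.

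For a Gaussian link, Sections A3 and A4 use only this accuracy of the $\hat S_j$, the condition $\theta\in\mathcal V(L)$, and $\|m_1\|_{C^s}\le L$. They therefore apply unchanged. ∎

## A7 Proof of Theorem 5.2

Integration over $t$ shows that each $T_j$ is uniform. For $j\ge2$ the conditional density is symmetric about $\frac12$, so $E(T_j|T_1)=\frac12$ and the covariates are uncorrelated.

Use the prior with random signs, with $J=\{2,\ldots,d\}$ and $b(t)=\frac L2(t-\frac12)$. Since $N\ge n^2$, we have $k=1$ and $N\tau^2=c_0^2$. The proof of (A5.4) then needs only that, given $T_1$, the other covariates are independent and symmetric about $\frac12$. So (A5.4) holds.

Put $K(z,t)=E[\Phi(z+U_\xi)|T_1=t]$, so that $\bar p(t)=K(b(t),t)$. The conditional variance of $U_\xi$ is

$$v(t)=c_0^2\{1+\iota\,(t-\tfrac12)\},\qquad\iota=\int\psi^2(u)\cos(2\pi u)\,du<0.$$

By Taylor's formula, $K-\Phi$ and its derivatives in $z$ are $O(c_0^2)$. Differentiating $i\ge1$ times in $t$ produces at most $N^i$ terms. In each of them $i$ covariates are integrated against $\cos(2\pi u)\,du$. This measure annihilates constants and $\psi$, so each such integration gives a factor $O(\tau^2)$ at the cost of two derivatives of $\Phi$. These derivatives of $K$ are therefore also $O(c_0^2)$.

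Consequently $\|\Phi^{-1}\circ\bar p-b\|_{C^s}\le Cc_0^2$, and for small $c_0$ the function $\bar p$ comes from a parameter in $\mathcal M(L)$. As in the proof of (A5.2), now with $\Phi''(z)/\Phi'(z)=-z$,

$$\Phi^{-1}\{\bar p(t)\}=b(t)\{1-v(t)/2\}+O(c_0^4).$$

The leading term is a quadratic in $t$ whose highest coefficient is $-L\iota c_0^2/4$. Hence $\Delta(m_1)\ge cc_0^2$ for small $c_0$, while all $p_\xi$ satisfy the hypothesis. ∎

## References

Bickel, P. J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Bradic, J., Fan, J. and Zhu, Y. (2022) Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* **50**, 615–639.

Candès, E. and Tao, T. (2007) The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

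Chen, X., Liu, L. and Mukherjee, R. (2024) Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Cramer, J. S. (2005) Omitted variables and misspecified disturbances in the logit model. Discussion Paper 2005/05, Amsterdam School of Economics.

Dicker, L. H. (2014) Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–284.

Gregory, K., Mammen, E. and Wahl, M. (2021) Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* **49**, 1514–1536.

Guo, Z., Yuan, W. and Zhang, C.-H. (2026) Decorrelated local linear estimator: inference for non-linear effects in high-dimensional additive models. *J. Mach. Learn. Res.* **27**(27), 1–79.

Härdle, W., Huet, S., Mammen, E. and Sperlich, S. (1998) Semiparametric additive indices for binary response and generalized additive models. Manuscript, November 1998.

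Härdle, W. and Mammen, E. (1993) Comparing nonparametric versus parametric regression fits. *Ann. Statist.* **21**, 1926–1947.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Horowitz, J. L. (2001) Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica* **69**, 499–513.

Horowitz, J. L. and Mammen, E. (2004) Nonparametric estimation of an additive model with a link function. *Ann. Statist.* **32**, 2412–2443.

Ingster, Yu. I. (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2**.

Kong, W. and Valiant, G. (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Massart, P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

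McDiarmid, C. (1989) On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Rüschendorf, L. (2009) On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* **139**, 3921–3927.

Stone, C. J. (1986) The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14**, 590–606.

Verzelen, N. and Gassiat, E. (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Yatchew, A. and Griliches, Z. (1985) Specification error in probit models. *Rev. Econ. Statist.* **67**, 134–139.

Yu, K., Park, B. U. and Mammen, E. (2008) Smooth backfitting in generalized additive models. *Ann. Statist.* **36**, 228–260.
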